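# Robust Bilevel Covering under Budgeted Disruptions: Approximation with Polynomially Many Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider robust bilevel problems in which the leader installs any subset of $n$ resources, an adversary disrupts some of them, and a wait-and-see follower then covers the remaining demand in $m$ constraints. The constraint matrices are nonnegative, recourse costs are positive, and recourse is always possible. Disruptions are limited by $L$ knapsack constraints, and demands come from an arbitrary finite set. On this class, column-and-constraint generation can need exponentially many scenarios to certify any constant ratio. We give a randomized algorithm that solves no bilevel master problem and, in expectation, only polynomially many adversarial subproblems. For a continuous follower, it loses a factor $O((\log m+L\log n)/\varepsilon)$ on the installation cost and a factor $(1+\varepsilon)\rho$ on the worst-case recourse cost, where $\rho$ measures the disagreement between the two objectives. Neither factor depends on the size of the budgets. For a mixed-integer follower, the second factor grows by $O(\log 2m)$. For continuous followers and fixed $L$, the first factor has optimal order and the second cannot be reduced below $\rho$, unless the polynomial hierarchy collapses. This holds even for algorithms that solve polynomially many arbitrary mixed-integer linear problems.

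*Key words and phrases.* Robust bilevel optimization, disruptions, covering problems, approximation algorithms, polynomial hierarchy.

## 1. Introduction

In a robust bilevel problem with a wait-and-see follower, the leader commits to a decision, an adversary selects a scenario, and the follower optimizes her own objective knowing both. Lefebvre and Thürauf (2026) prove finite termination of column-and-constraint generation (CCG) for these problems. In the discrete case, their bounds come from counting all scenarios or all leader decisions. In their experiments on facility disruptions, the best variant spends most of its time on the multi-follower master problem. Its share of solved instances falls from over 95% to about 40% when the budget grows from two failures to three. They name strong bounds and smaller master problems as directions for future work.

This raises the question of what polynomially many iterations can guarantee, for CCG or for any other method built on a mixed-integer solver. We answer it for covering problems under budgeted disruptions. The results also apply to the facility location model of those experiments, with arbitrary positive service costs.

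Let $c_x^\top x$ be the installation cost of a design $x$ and $\Psi(x)$ the leader's worst-case recourse cost. Let $\rho$ be the largest ratio between corresponding coefficients of the two recourse objectives, divided by the smallest. For a continuous follower and one budget constraint, we compute $\hat x$ with
$$
c_x^\top\hat x+\Psi(\hat x)\le O\!\left(\frac{\log(mn)}{\varepsilon}\right)c_x^\top x+(1+\varepsilon)\rho\,\Psi(x)\qquad\text{for all designs }x.
$$
Both sides refer to the same uncertainty set. The difficulty is that the adversary sees the design before attacking it. For a randomly rounded design and $\Gamma$ failures, a union bound over attacks loses a factor of order $\Gamma\log n$. We remove the dependence on $\Gamma$.

**Literature Review.** CCG is due to Zeng and Zhao (2013). Bilevel versions are studied by Xu (2023), Hu et al. (2026), and Lefebvre and Thürauf (2026). For the complexity of solving robust and robust bilevel problems exactly, see Poss et al. (2026) and Buchheim et al. (2021).

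When only demands are uncertain, it is standard to combine the ellipsoid method, an adversarial subproblem, and rounding; see Feige et al. (2007) and Linhares and Swamy (2019). In these models, installed resources do not fail. For models with failures and recourse costs, the published guarantees that we know grow with the budget. For metric facility location with a constant number $\Gamma$ of failures, Chechik and Peleg (2010), Byrka et al. (2010), and Cai et al. (2012) obtain the ratios $7.5\Gamma+1.5$, $\Gamma+5+4/\Gamma$, and $\Gamma+4$. The guarantees of Krause et al. (2008) and Adjiashvili et al. (2015) for related robust design problems are logarithmic in the number of scenarios, which again gives a term of order $\Gamma\log n$. These algorithms run in polynomial time when the scenarios can be enumerated. Ours works for arbitrary budgets but calls a subproblem that is NP-hard in general.

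Our cuts extend the knapsack-cover inequalities of Carr et al. (2000), and we follow their idea of separating only the inequalities needed for rounding; see also Kolliopoulos and Young (2005). Ibrahimpur and Végh (2025) use such inequalities to obtain a logarithmic ratio for flexible graph connectivity, independently of the number of failures. There, constraints are hard and can be treated one at a time. With recourse costs, one attack damages many constraints, and all of them share its budget.

**Contributions.** Under the assumptions stated in Section 2, we prove the following.

(i) We give linear cuts that replace the scenario-based master problem, and we bound the gap of the resulting relaxation independently of the size of the budgets (Corollary 2). No such bound holds for polynomially many scenarios (Proposition 1).

(ii) We attain the guarantee above with an expected polynomial number of subproblems. The result extends to several weighted budgets and, with an additional logarithmic factor, to mixed-integer followers (Theorem 2). The main tool is a sampling inequality that holds for all attacks simultaneously (Theorem 1).

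(iii) For continuous followers and a fixed number of budgets, neither the logarithmic order nor the factor $\rho$ can be improved with polynomially many mixed-integer solver calls, unless the polynomial hierarchy collapses (Theorems 3 and 4). Under the same hypothesis, arbitrary failure sets or negative recourse coefficients force polynomial ratios (Proposition 4).

Section 2 states the problem, Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 contains the lower bounds.

## 2. Problem Statement and Basic Properties

Let $X=\{0,1\}^n$ with $n\ge2$. We study
$$
\min_{x\in X}\ Q(x):=c_x^\top x+\Psi(x),\qquad \Psi(x):=\max_{u\in U}\ \min_{y\in S(x,u)}c_y^\top y. \tag{1}
$$
Here, $S(x,u)$ is the set of minimizers of $d^\top y$ over
$$
Y(x,u):=\{y\in\mathbb R_{\ge0}^{n_y-p_y}\times\mathbb Z_{\ge0}^{p_y}: C(u)x+Dy\ge b(u)\}. \tag{2}
$$
We index resources by $i$, the $m$ rows by $j$, and the follower's variables by $g$. The all-ones vector is $\mathbf 1$.

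**Standing Assumption 1.** *All data are rational, $c_x\ge0$, and $c_y,d>0$. The matrix $D$ is nonnegative and has no zero row.*

**Standing Assumption 2.** *There are matrices $C^0,C^1\ge0$ and $A\in\mathbb Z_{\ge0}^{L\times n}$ with $L\ge1$, and a nonempty finite set $\mathcal B\subset\mathbb Q^m\times\mathbb Z_{\ge0}^L$, such that*
$$
U=\{(z,b,\Gamma): z\in\{0,1\}^n,\ (b,\Gamma)\in\mathcal B,\ Az\le\Gamma\}.
$$
*For $u=(z,b,\Gamma)$, we have $C(u)=C^0+C^1\operatorname{diag}(\mathbf 1-z)$ and $b(u)=b$.*

Thus, a disruption of resource $i$ removes its column in $C^1$ and leaves its column in $C^0$. The usual cardinality budget is the case $A=\mathbf 1^\top$. Since $\Gamma$ may vary with $b$, demand deviations and failures can share a budget. The set $\mathcal B$ may be exponentially large, as we access it only through a subproblem. The assumptions ensure that all minima and maxima in (1) are attained.

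We also need the recourse cost that the leader would incur if she chose $y$ herself:
$$
\theta(x,u):=\min_{y\in Y(x,u)}c_y^\top y,\qquad \Theta(x):=\max_{u\in U}\theta(x,u).
$$
The function $\Theta$ is nonincreasing in $x$, whereas $\Psi$ need not be. The *misalignment* of the objectives is
$$
\rho:=\frac{\max_g (c_y)_g/d_g}{\min_g (c_y)_g/d_g}.
$$
The case $\rho=1$ is two-stage robust optimization.

**Lemma 1.** *Every $y\in S(x,u)$ satisfies $\theta(x,u)\le c_y^\top y\le\rho\,\theta(x,u)$. Hence, $\Theta\le\Psi\le\rho\Theta$.*

*Proof.* Scale $d$ so that $d\le c_y\le\rho d$. For every $y'\in Y(x,u)$, we get $c_y^\top y\le\rho d^\top y\le\rho d^\top y'\le\rho c_y^\top y'$. The lower bound holds by definition. □

The master problem of CCG is Problem (1) restricted to a subset of scenarios. Its bound can be weak regardless of how that subset is chosen.

**Proposition 1.** *For every integer $\Gamma\ge1$, there is an instance with $n=2\Gamma$, $m=L=\rho=1$, and optimal value $\Gamma+1$ whose restriction to any $N\ge1$ scenarios has value at most $1+\log_2N$.*

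*Proof.* Take $c_x=\mathbf 1$, $c_y=d=\Gamma+1$, the budget $\mathbf 1^\top z\le\Gamma$, and the row $\sum_i(1-z_i)x_i+y\ge1$. The leader must install $\Gamma+1$ resources or pay for $y=1$.

Now fix $N$ scenarios and draw $s=\lfloor\log_2N\rfloor+1$ resources uniformly with replacement. Each scenario disrupts all of them with probability at most $2^{-s}<1/N$. Thus, some design of cost at most $s$ needs no recourse in any of these scenarios. □

## 3. A Round-and-Cut Algorithm

### 3.1. The Master Problem

Each of our cuts fixes the attack on a subset of the resources and lets the adversary spend the remaining budget in response to $x$.

Let $F\subseteq\{1,\dots,n\}$ and $u=(z,b,\Gamma)\in U$. Define the residual demands and budgets
$$
r_j:=b_j-\sum_{i\in F}C(u)_{ji},\qquad k_l:=\Gamma_l-\sum_{i\in F}A_{li}z_i\ \ge 0.
$$
Let $J$ be a nonempty set of rows with $r_j>0$. Let $\tilde D$ consist of the rows $J$ of $D$, with $D_{jg}$ replaced by $\min\{D_{jg},r_j\}$ whenever $y_g$ is an integer variable. Consider the linear problem
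$$
W:=\min\{c_y^\top y:\ \tilde Dy\ge r_J,\ y\ge0\}. \tag{3}
$$
By Standing Assumption 1, $0<W<\infty$. An optimal dual solution $\pi\ge0$ satisfies $\tilde D^\top\pi\le c_y$ and $\pi^\top r_J=W$. For $s\in\{0,1\}$, put
$$
w_i^s:=\sum_{j\in J}\frac{\pi_jr_j}{W}\min\Big\{1,\frac{C^s_{ji}}{r_j}\Big\},\qquad
\alpha_i:=\min\Big\{1,\ \max_l\frac{A_{li}}{k_l+1}\Big\}. \tag{4}
$$
The associated *cut* is the nonincreasing affine function
$$
\ell(x):=W\Big(1-\sum_{i\notin F}\big(w_i^0+\min\{w_i^1,\alpha_i\}\big)x_i\Big). \tag{5}
$$
The vulnerable part of a resource is thus credited with the smaller of two shares: the demand that it covers, or the budget needed to disrupt it. We also regard $\ell=0$ as a cut.

**Proposition 2.** *Every cut satisfies $\ell(x)\le\Theta(x)$ for all $x\in X$.*

*Proof.* Let $T=\{i\notin F: x_i=1,\ \alpha_i<w_i^1\}$. If $\sum_{i\in T}\alpha_i\ge1$, then $\ell(x)\le0\le\Theta(x)$.

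Otherwise, $\sum_{i\in T}A_{li}<k_l+1$ for all $l$, and integrality gives $\sum_{i\in T}A_{li}\le k_l$. Let $z'$ agree with $z$ on $F$, equal one on $T$, and vanish elsewhere. Then $u'=(z',b,\Gamma)\in U$. Every $y\in Y(x,u')$ satisfies
$$
\sum_{i\notin F}C^0_{ji}x_i+\sum_{i\notin F\cup T}C^1_{ji}x_i+(Dy)_j\ge r_j\qquad\text{for all }j\in J.
$$
All terms are nonnegative. The inequality therefore stays valid if each displayed coefficient of an integer variable is truncated at $r_j$. Multiplying the truncated inequalities by $\pi_j$ and summing gives
$$
c_y^\top y\ge W\Big(1-\sum_{i\notin F}w_i^0x_i-\sum_{i\notin F\cup T}w_i^1x_i\Big)\ge\ell(x).
$$
Hence, $\Theta(x)\ge\theta(x,u')\ge\ell(x)$. □

By Lemma 1, a lower bound for Problem (1) is given by
$$
\mathrm{LB}:=\inf\{c_x^\top x+\eta:\ x\in[0,1]^n,\ \eta\ge\ell(x)\text{ for all cuts }\ell\}. \tag{6}
$$
In the instance of Proposition 1, the choice $F=\emptyset$ gives $\eta\ge\Gamma+1-\mathbf 1^\top x$. This single cut closes the gap.

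### 3.2. The Subproblem

For $\hat x\in X$, the *subproblem* asks for $\Psi(\hat x)$ and a scenario attaining it. This is the optimality subproblem of Lefebvre and Thürauf (2026).

Fix a rational $\varepsilon\in(0,1]$. Let $\gamma:=1$ if $p_y=0$, and $\gamma:=\lceil8(1+\ln(4m))\rceil$ otherwise. Set
$$
\Lambda:=\ln(16\,m\,n^{2L+1}),\qquad K:=\Big\lceil\frac{16(\Lambda+L+2)}{\varepsilon}\Big\rceil,\qquad \beta:=(1+\varepsilon)\gamma\rho.
$$
A *trial* at a point $\bar x\ge0$ has three steps.

1. Let $F=\{i:K\bar x_i\ge1\}$ and set $\hat x_i=1$ on $F$. Independently for each $i\notin F$, set $\hat x_i=1$ with probability $K\bar x_i$, and $\hat x_i=0$ otherwise.
2. Solve the subproblem for $\hat x$, and let $u=(z,b,\Gamma)$ be the returned scenario.
3. Let $J=\{j:(C(u)\hat x)_j<b_j\}$. If $J=\emptyset$, set $\ell=0$. Otherwise, let $\ell$ be the cut for $F$, $u$, and $J$.

Step 3 is well defined because $r_j\ge b_j-(C(u)\hat x)_j>0$ on $J$. The trial is *successful* if
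$$
c_x^\top\hat x\le2K\,c_x^\top\bar x\qquad\text{and}\qquad\Psi(\hat x)\le\beta\,\ell(\bar x). \tag{7}
$$
Both conditions can be checked directly.

### 3.3. The Algorithm

We choose the points $\bar x$ by the central-cut ellipsoid method (Grötschel et al. 1988, Theorem 3.2.1), in the following form. Given $R\ge2$ and $v\in(0,1)$, the method generates $O(n\log(1/v)+n^2\log R)$ rational query points $\bar x^t$. It receives a nonzero rational vector $a^t$ in answer to each, and it runs in polynomial time. Every closed convex subset of the ball of radius $R$ around the origin that lies in all half-spaces $\{x:(a^t)^\top x\le(a^t)^\top\bar x^t\}$ has volume at most $v$.

**Algorithm 1.** Round-and-cut for Problem (1).

1. Let $x^0$ install exactly the resources of cost zero. If $c_x=0$, return $x^0$. Otherwise, compute $Q(x^0)$.
2. Let $c_{\min}$ be the smallest positive entry of $c_x$, and put $\delta=c_{\min}/\mathbf 1^\top c_x$. Start the ellipsoid method with $R=2n$ and $v=\delta^n/2$.
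3. For each query point $\bar x^t$, $t\ge1$:
   - If $\bar x^t\notin[0,2]^n$, answer with the outer normal of a violated bound.
   - Otherwise, repeat trials at $\bar x^t$ until one is successful, with design $x^t$ and cut $\ell_t$. Put $H_t(x)=2Kc_x^\top x+\beta\ell_t(x)$. If $H_t$ is constant, go to Step 4. If not, answer with $\nabla H_t$.
4. Return the design with the smallest value of $Q$ among $x^0$ and the designs $x^t$.

## 4. Correctness and Polynomial Termination

The coefficients of the cut in a trial depend on the attack, which depends on the random design. We therefore need a tail bound that is uniform over all possible coefficients.

### 4.1. A Uniform Sampling Inequality

**Theorem 1.** *Let $\zeta_1,\dots,\zeta_n$ be independent Bernoulli variables with means $q_i$. Let $\Omega\subset[0,1]^n$ be finite and nonempty, and let $t_1,\dots,t_n\in\{1,2,4,\dots\}$. For every $\tau\in(0,1)$, with probability at least $1-\tau$, all $w\in\operatorname{conv}\Omega$ satisfy*
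$$
\sum_iq_i\min\{w_i,1/t_i\}\le4\sum_i\zeta_i\min\{w_i,1/t_i\}+4\ln\frac{|\Omega|}{\tau}. \tag{8}
$$

Both sides are concave in $w$, so it does not suffice to check the points of $\Omega$. We represent $w$ by random points of $\Omega$, as in Maurey's empirical method (Pisier 1981). Treating each value of $t_i$ separately would incur the logarithmic error once per value. The proof incurs it only once in total. This step was suggested by the rate inequality for priority encoding of Albanese et al. (1996).

*Proof.* For $f\in[0,1]$, we have $1-e^{-f}\ge f/2$. Thus, $\mathbb E\,e^{-\zeta_if}=1-q_i(1-e^{-f})\le e^{-q_if/2}$, that is,
$$
\mathbb E\exp\big((q_i/2-\zeta_i)f\big)\le1. \tag{9}
$$
For a tuple $\omega=(\omega^1,\dots,\omega^{t_i})\in\Omega^{t_i}$, put $f_i(\omega)=1-\prod_{h=1}^{t_i}(1-\omega_i^h)\in[0,1]$. Let $I_s=\{i:t_i=2^s\}$ and $2^{\bar s}=\max_it_i$. For $s=0,\dots,\bar s$, define random functions $V_s$ on $\Omega^{2^s}$ by
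$$
\begin{aligned}
V_0(\omega)&=\sum_{i\in I_0}(q_i/2-\zeta_i)f_i(\omega),\\
V_s(\omega)&=V_{s-1}(\omega')+V_{s-1}(\omega'')+\sum_{i\in I_s}(q_i/2-\zeta_i)f_i(\omega),
\end{aligned}
$$
where $\omega'$ and $\omega''$ are the two halves of $\omega$. Let $Z_s=\sum_{\omega\in\Omega^{2^s}}\exp V_s(\omega)$.

By (9) and independence, $\mathbb EZ_0\le|\Omega|$. For the same reason, the conditional expectation of $Z_s$, given the variables $\zeta_i$ with $i\in I_0\cup\dots\cup I_{s-1}$, is at most $Z_{s-1}^2$. Jensen's inequality gives
$$
\mathbb E\,Z_s^{1/2^s}\le\mathbb E\,Z_{s-1}^{1/2^{s-1}}\le\dots\le|\Omega|.
$$
By Markov's inequality, with probability at least $1-\tau$,
$$
2^{-\bar s}V_{\bar s}(\omega)\le2^{-\bar s}\ln Z_{\bar s}\le\ln(|\Omega|/\tau)\qquad\text{for all }\omega\in\Omega^{2^{\bar s}}. \tag{10}
$$

Fix an outcome satisfying (10) and any $w\in\operatorname{conv}\Omega$. Draw the entries of $\omega$ independently from a distribution on $\Omega$ with mean $w$. In the expansion of $V_{\bar s}(\omega)$, the function $f_i$ occurs on $2^{\bar s}/t_i$ blocks, each time with mean $1-(1-w_i)^{t_i}$. Averaging (10) therefore yields
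$$
\sum_i(q_i/2-\zeta_i)\,\frac{1-(1-w_i)^{t_i}}{t_i}\le\ln\frac{|\Omega|}{\tau}.
$$
Finally, $\tfrac12\min\{1,t_iw_i\}\le1-e^{-t_iw_i}\le1-(1-w_i)^{t_i}\le\min\{1,t_iw_i\}$. Using the lower estimate in the terms with $q_i$ and the upper one in the terms with $\zeta_i$ gives (8). □

### 4.2. A Single Trial

We first relate Problem (3) to the recourse cost. The argument is standard randomized rounding.

**Lemma 2.** *In a trial with $J\ne\emptyset$, we have $\theta(\hat x,u)\le\gamma W$.*

*Proof.* Every nonnegative $y$ that meets the integrality conditions and satisfies $(Dy)_j\ge r_j$ on $J$ belongs to $Y(\hat x,u)$. This proves the claim for $p_y=0$.

Otherwise, let $y$ solve (3). Double its continuous components. Replace each component $y_g$ that must be integer by an independent Poisson variable $\hat y_g$ with mean $\gamma y_g/2$. Consider a row $j\in J$ that the doubled continuous components do not cover. Put $a_g=\tilde D_{jg}/r_j\in[0,1]$ for the integer columns, so that $\sum_ga_gy_g\ge1/2$. Then
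$$
\Pr\Big[\sum_ga_g\hat y_g<1\Big]\le\exp\Big(1-\frac\gamma2\sum_gy_g(1-e^{-a_g})\Big)\le e^{1-\gamma/8}\le\frac1{4m}.
$$
The expected cost of the new vector is at most $\gamma W/2$, so its cost exceeds $\gamma W$ with probability at most $1/2$. Hence, some outcome covers all rows at cost at most $\gamma W$. □

**Proposition 3.** *A trial at any $\bar x\ge0$ is successful with probability at least $1/4$, whichever worst-case scenario the subproblem returns.*

*Proof.* For $i\notin F$, let $\zeta_i=\hat x_i$ and $q_i=K\bar x_i$. For $i\in F$, let $\zeta_i=q_i=0$. We first describe all possible vectors in (4) without reference to the random design.

*Demand shares.* For a row $j$ and $s\in\{0,1\}$, consider the curve $\lambda\mapsto(\min\{1,\lambda C^s_{ji}\})_i$ for $\lambda\ge0$. It starts at zero, is piecewise linear with at most $n$ breakpoints, and is eventually constant. Let $\Omega^s$ consist of zero and the values at the breakpoints, over all rows. Then $|\Omega^s|\le mn+1$. Since the weights $\pi_jr_j/W$ sum to one, every possible $w^s$ lies in $\operatorname{conv}\Omega^s$.

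*Budget shares.* Let $\tilde\alpha_i$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ that is at least $\max\{\alpha_i,1/n\}$. Then
$$
\alpha_i\le\tilde\alpha_i\le2\alpha_i+2/n.
$$
For $L=1$, each $\tilde\alpha_i$ is nonincreasing in $k_1$ and changes at most $\log_2n$ times. So $\tilde\alpha$ takes at most $1+n\log_2n\le n^2$ values. In general, $\tilde\alpha$ is the componentwise maximum of $L$ such vectors and takes at most $n^{2L}$ values.

*The good event.* Apply Theorem 1 with $\tau=1/(8n^{2L})$, so that $\ln(|\Omega^s|/\tau)\le\Lambda$. We apply it once to $\Omega^0$ with all $t_i=1$, and to $\Omega^1$ with $t_i=1/\tilde\alpha_i$ for every possible $\tilde\alpha$. All conclusions hold together with probability at least $3/4$. Moreover, $\mathbb E\,c_x^\top\hat x\le Kc_x^\top\bar x$, so the first condition in (7) holds with probability at least $1/2$. Both events thus occur together with probability at least $1/4$. We show that they imply the second condition in (7).

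If $J=\emptyset$, the follower chooses $y=0$ and $\Psi(\hat x)=0$. Let $J\ne\emptyset$. By the definition of $J$,
$$
\sum_i\zeta_i\big(C^0_{ji}+(1-z_i)C^1_{ji}\big)<r_j\qquad\text{for all }j\in J.
$$
Multiplying by $\pi_j/W$ and summing shows that $\sum_i\zeta_i(w^0_i+(1-z_i)w_i^1)\le1$. Since $Az\le\Gamma$, we also have
$$
\sum_i\zeta_iz_i\alpha_i\le\sum_{l=1}^L\frac{\sum_{i\notin F}A_{li}z_i}{k_l+1}\le L,
$$
and hence $\sum_i\zeta_iz_i\tilde\alpha_i\le2L+2$. Together, these bounds give
$$
\sum_i\zeta_i\big(w^0_i+\min\{w_i^1,\tilde\alpha_i\}\big)\le2L+3.
$$
Adding the two relevant instances of (8), we obtain
$$
K\sum_{i\notin F}\bar x_i\big(w^0_i+\min\{w_i^1,\alpha_i\}\big)\le4(2L+3)+8\Lambda\le\frac{\varepsilon K}{2}.
$$
Therefore, $\ell(\bar x)\ge(1-\varepsilon/2)W\ge W/(1+\varepsilon)$. As $u$ is a worst-case scenario for $\hat x$, Lemmas 1 and 2 give
$$
\Psi(\hat x)\le\rho\,\theta(\hat x,u)\le\rho\gamma W\le\beta\,\ell(\bar x).\qquad\square
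$$

### 4.3. The Main Result

Let $\Delta$ be the ratio of the largest to the smallest positive entry of $c_x$, with $\Delta=1$ if $c_x=0$.

**Theorem 2.** *Let Standing Assumptions 1 and 2 hold. Algorithm 1 terminates with probability one, and its output $\hat x$ satisfies*
$$
Q(\hat x)\le4K\,c_x^\top x+(1+\varepsilon)\gamma\rho\,\Theta(x)\qquad\text{for all }x\in X. \tag{11}
$$
*Here, $K=O((\log m+L\log n)/\varepsilon)$, while $\gamma=1$ for a continuous follower and $\gamma=O(\log 2m)$ for a mixed-integer follower. The expected number of subproblems is $O(n^2\log(n\Delta))$. All other steps take expected time polynomial in the encoding lengths of the matrices, the cost vectors, $\varepsilon$, and a scenario.*

Since $\Theta\le\Psi$, Inequality (11) also holds with $\Psi$ in place of $\Theta$.

*Proof.* We have $\delta\ge1/(n\Delta)$, so there are $O(n^2\log(n\Delta))$ query points. By Proposition 3, each needs at most four trials in expectation. A trial solves one subproblem and at most one linear problem. This proves the claims on the running time.

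Fix $x\in X$. If $c_x^\top x=0$, then $x\le x^0$, and $Q(\hat x)\le Q(x^0)\le\rho\Theta(x^0)\le\rho\Theta(x)$.

Otherwise, $c_x^\top x\ge c_{\min}$. The cube $x+[0,\delta]^n$ lies in $[0,2]^n$ and has volume greater than $v$. We claim that there are a query point $\bar x^t\in[0,2]^n$ and a point $x'$ of the cube with $H_t(\bar x^t)\le H_t(x')$. This is clear if some $H_t$ is constant. If none is, the ellipsoid method runs to completion, and one of its half-spaces excludes a point of the cube. That half-space cannot come from a violated bound, which proves the claim.

By (7), the monotonicity of $\ell_t$, and Proposition 2,
$$
\begin{aligned}
Q(\hat x)\le Q(x^t)\le H_t(\bar x^t)\le H_t(x')
&\le2K(c_x^\top x+c_{\min})+\beta\ell_t(x)\\
&\le4Kc_x^\top x+\beta\Theta(x).\qquad\square
\end{aligned}
$$

The guarantee transfers to other models of the follower.

**Corollary 1.** *Let $\Psi'$ be any function on $X$ with $\Theta\le\Psi'\le\rho'\Theta$ for a given rational $\rho'\ge1$. With an expected number of $O(n^2\log(n\Delta))$ two-stage robust subproblems, one can find $\hat x$ such that*
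$$
c_x^\top\hat x+\Psi'(\hat x)\le4Kc_x^\top x+(1+\varepsilon)\gamma\rho'\,\Psi'(x)\qquad\text{for all }x\in X.
$$

*Proof.* Apply Theorem 2 after replacing both $c_y$ and $d$ by $\rho'c_y$. The new instance has misalignment one and worst-case recourse cost $\rho'\Theta$. □

By Lemma 1, this covers pessimistic followers with $\rho'=\rho$. For a continuous follower, it also covers the polyhedral budget set $\{z\in[0,1]^n:\mathbf 1^\top z\le\Gamma\}$. Indeed, $\theta$ is convex in $z$ and this polytope has binary vertices, so $\Theta$ does not change.

**Example 1 (Facility Location).** Consider the model of Lefebvre and Thürauf (2026, Section 6.1), with facilities $V_1$, customers $V_2$, and positive demands, service costs, and penalties. For customer $j$, the leader pays $\bar c_{ij}$ per unit served from $i$ and $\bar p_j$ per unserved unit. Let $0=\tau_0<\dots<\tau_s=\bar p_j$ list zero, $\bar p_j$, and the values $\bar c_{ij}<\bar p_j$. Introduce the rows
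$$
\sum_{i:\,\bar c_{ij}<\tau_h}(1-z_i)x_i+y_{jh}\ge1,\qquad h=1,\dots,s,
$$
where the continuous variable $y_{jh}$ costs $\tau_h-\tau_{h-1}$ times the demand of $j$. Then $\theta$ is the cost of giving each customer the available option that is cheapest for the leader. The argument of Lemma 1 applies to each customer separately. Hence, Corollary 1 holds with $\rho'$ equal to the largest misalignment among the options of a single customer. The resulting ratio is $O(\rho'+\log(|V_1||V_2|))$ for every $\Gamma$, without any triangle inequality.

**Corollary 2.** *The relaxation (6) satisfies $\mathrm{LB}\le\min_{x\in X}Q(x)\le\max\{2K,\beta\}\,\mathrm{LB}$.*

*Proof.* The first inequality was shown in Section 3.1. If $(\bar x,\eta)$ is feasible for (6), a successful trial at $\bar x$ yields a design of value at most $2Kc_x^\top\bar x+\beta\eta$, and $\eta\ge0$. □

## 5. Limits of Approximation

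We call a randomized algorithm *solver-efficient* if it runs in expected polynomial time with an NP oracle. It may thus solve polynomially many mixed-integer linear problems of polynomial size. We require its guarantee only with probability $2/3$. On the instances of Theorems 3 and 4, this notion includes Algorithm 1 and any polynomial number of CCG iterations.

If such an algorithm decides a $\Sigma_2^p$-hard problem, then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$ and the polynomial hierarchy collapses. We use the $\Sigma_2^p$-complete problem of deciding
$$
\exists a\in\{0,1\}^\nu\ \ \forall w\in\{0,1\}^\nu:\ \Phi(a,w) \tag{12}
$$
for a Boolean formula $\Phi$. A vector $a$ with this property is called a *solution*.

### 5.1. The Recourse Cost

A resource is *safe* if it appears only in $C^0$ and *vulnerable* if it appears only in $C^1$. Its *availability* is $x_i$ in the first case and $(1-z_i)x_i$ in the second. The next proof lets the follower evaluate a circuit, a technique familiar from Jeroslow (1985).

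**Theorem 3.** *Fix rationals $\rho>\beta'\ge1$. Unless the polynomial hierarchy collapses, no solver-efficient algorithm guarantees $Q(\hat x)\le\beta'\min_xQ(x)$ on instances with misalignment $\rho$. This holds for $c_x=0$, a continuous follower, a fixed right-hand side, and one cardinality budget.*

*Proof.* Take $\nu$ safe resources, which encode $a$, and $\nu$ pairs of vulnerable resources. Let $\Gamma=\nu$. Build a polynomial-size circuit $G$ on the availabilities that outputs one exactly in the following two cases:

- more than $\nu$ vulnerable resources are unavailable;
- exactly one resource of each pair is available, and the vector $w$ encoded in this way falsifies $\Phi(a,w)$.

If the leader omits a vulnerable resource, the adversary can force the first case. Thus, a design keeps $G=0$ in all scenarios if and only if it installs all vulnerable resources and encodes a solution.

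Write $G$ with NAND gates $1,\dots,N$ in topological order, where gate $N$ is the output. For each input $v$ of gate $g$, add the row $y_g+v\ge1$. Here, $v$ is an availability or an earlier gate variable. Also add the row $y_0+y_N\ge1$. For an integer $M$ with $\beta'(M+1)<\rho M$, the follower minimizes
$$
M(y_0+y_N)+\sum_{g=1}^N2^{-g}y_g.
$$
The leader's objective is the same, except that the coefficient of $y_N$ is multiplied by $\rho$.

Let $y^*_g$ be the true gate values and $y_0^*=1-y_N^*$. We claim that $y^*$ is the follower's unique response. For a feasible $y$ and a gate $g$ with inputs $v,v'$, put $\sigma_g=y_g-\max\{0,1-v,1-v'\}\ge0$. This maximum is 1-Lipschitz in the maximum norm. Induction gives $|y_g-y_g^*|\le\sum_{h\le g}\sigma_h$ and $y_g-y_g^*\ge\sigma_g-\sum_{h<g}\sigma_h$. Therefore,
$$
\sum_{g=1}^N2^{-g}(y_g-y_g^*)\ge2^{-N}\sum_{g=1}^N\sigma_g.
$$
Together with $y_0+y_N\ge1$, this proves the claim.

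The leader thus pays at most $M+1$ if $G=0$ and at least $\rho M$ if $G=1$. If (12) has a solution, every $\beta'$-approximate design encodes one. A single NP query checks whether the returned design does so. □

### 5.2. The Installation Cost

The usual hardness results for set cover do not apply to solver-efficient algorithms, which solve set cover exactly. We combine the use of codes and dispersers for $\Sigma_2^p$-hard gaps, going back to Umans (1999), with a covering gadget in the style of Lund and Yannakakis (1994).

We need two known facts about a prime field $\mathbb F$ of order $P$.

- Given $N$ distinct points of $\mathbb F^2$, all polynomials of degree at most $\nu$ that pass through more than $\sqrt{\nu N}$ of them can be listed in time polynomial in $\nu$ and $P$ (Guruswami and Sudan 1999).
- For $q\le P$, there is an explicit family $\mathcal H$ of at most $P^2$ maps $\mathbb F\to\{1,\dots,q\}$ such that any two distinct elements collide under at most a fraction $1/q$ of the maps (Carter and Wegman 1979).

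**Theorem 4.** *Fix $\beta'\ge1$ and a function $\kappa(N)=o(\log N)$. Unless the polynomial hierarchy collapses, no solver-efficient algorithm guarantees*
$$
Q(\hat x)\le\kappa(mn)\,c_x^\top x+\beta'\,\Psi(x)\qquad\text{for all }x\in X.
$$
*This holds for $\rho=L=1$, a continuous follower, $C^1=0$, and a demand set given as a projection of the binary solutions of a linear system.*

*Proof.* We may assume that $\beta'$ is an integer and that $\nu$ is large. Put $\mu=1/(8\beta')$, $s=\lceil\log_2\nu\rceil$, and $q=s/\mu$. Choose a prime $P$ with $\nu s/\mu^2<P\le2\nu s/\mu^2$. For $a\in\{0,1\}^\nu$, let $f_a$ be the polynomial over $\mathbb F$ with coefficient vector $a$.

*Resources and rows.* There is a safe resource of cost one for each $(p,\sigma)\in\mathbb F^2$. There is a row for each triple $(p,h,Z)$ with $p\in\mathbb F$, $h\in\mathcal H$, and $Z\subseteq\{1,\dots,q\}$. In this row, the resources $(p,\sigma)$ with $h(\sigma)\notin Z$ have coefficient one, and all others have coefficient zero. Let $D$ be the identity and $c_y=d=(s/|\mathcal H|)\mathbf 1$. Since $n=P^2$ and $m\le P^32^q$, the size is polynomial in $\nu$ and $\log(mn)=O(s)$.

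*Demands.* A *list assignment* consists of a set $I\subseteq\mathbb F$ and sets $T_p\subseteq\mathbb F$ with $|T_p|\le s$ for $p\in I$. Its demand vector is one on the rows $(p,h,h(T_p))$ with $p\in I$ and $h\in\mathcal H$, and zero elsewhere. Call $a$ *close* if $f_a(p)\in T_p$ for at least $\mu P$ elements $p\in I$. Call the list assignment *admissible* if no close vector is a solution. The demand set consists of the demand vectors of all admissible list assignments.

Since $\mu P>\sqrt{\nu sP}$, all close vectors can be listed in polynomial time. Admissibility is then certified by one falsifying $w$ for each of them. Encoding this verification by linear constraints on binary variables describes the demand set in the required form, in polynomial time.

*Suppose that $a$ is a solution.* Let $x$ install the $P$ resources $(p,f_a(p))$, and consider an admissible list assignment. A demanded row is uncovered exactly if $h(f_a(p))\in h(T_p)$. Fewer than $\mu P$ elements $p\in I$ satisfy $f_a(p)\in T_p$. For each other $p\in I$, at most a fraction $s/q=\mu$ of the demanded rows are uncovered. Hence, $\Psi(x)\le2\mu sP$. For large $\nu$, the assumed guarantee gives
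$$
Q(\hat x)\le\kappa(mn)P+sP/4<sP/2.
$$

*Suppose that there is no solution.* Then every list assignment is admissible. Let $x$ install fewer than $sP/2$ resources, and let $T_p$ be the set of all $\sigma$ for which $(p,\sigma)$ is installed. The set $I=\{p:|T_p|\le s\}$ has at least $P/2$ elements. For this list assignment, every demanded row is uncovered, so $\Psi(x)\ge sP/2$. Thus, $Q(x)\ge sP/2$ for all designs.

One NP query decides whether $Q(\hat x)\ge sP/2$, and thereby decides (12). □

### 5.3. The Standing Assumptions

Finally, we show that neither the budget structure nor the sign condition on $D$ can simply be dropped. We use the hardness of succinct set cover (Umans 1999). An instance consists of formulas $\phi_i$ in disjunctive normal form, of total length $N$, and an integer $k\ge1$. For some $\mu\in(0,1)$, it is $\Sigma_2^p$-hard to distinguish whether the disjunction of some $k$ formulas is a tautology or more than $N^\mu k$ formulas are needed.

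**Proposition 4.** *Let $c_y=d$, let the follower be continuous, and fix the right-hand side. Suppose that either*

*(i) the failure vectors may form any projection of the binary solutions of a linear system, or*

*(ii) there is one cardinality budget, but $D$ may have negative entries.*

*Unless the polynomial hierarchy collapses, there is $\mu'>0$ such that no solver-efficient algorithm has approximation ratio $O((mn)^{\mu'})$.*

*Proof.* Take one resource of cost one for each $\phi_i$. For (i), use the row $\sum_i(1-z_i)x_i+y\ge1$, let $y$ cost $Nk$, and allow the failure vectors $z_i=1-\phi_i(w)$ for all assignments $w$.

For (ii), make these resources safe. Add a vulnerable resource of cost zero for each of the two literals of each variable, and let $\Gamma$ be the number of variables. Read a literal as true if its resource is unavailable, and write $\neg\phi_i$ in conjunctive normal form. Consider the condition that every variable has a true literal and that, for every $i$, resource $i$ is unavailable or $\neg\phi_i$ holds. It is computed by a monotone circuit in the unavailability indicators.

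Model an input by the row $y_g+v\ge1$, where $v$ is the availability. Model an OR gate by $y_g\ge y_h$ and $y_g\ge y_{h'}$, and an AND gate by $y_g\ge y_h+y_{h'}-1$. The gate values form the least feasible vector, so the follower chooses them. Give the output the cost $Nk$, and give the other variables positive costs that sum to at most one. The adversary can realize every assignment $w$. If all free resources are installed, he can trigger the output only by realizing an assignment that falsifies all installed formulas.

In both constructions, the optimal value is at most $k+1$ in the first case of the gap problem and at least $N^\mu k$ in the second. Since $mn$ is polynomial in $N$ and an NP query compares $Q(\hat x)$ with a threshold, the claim follows. □

## 6. Conclusion

For robust bilevel covering problems under budgeted disruptions, an expected polynomial number of adversarial subproblems yields a guarantee that does not depend on the size of the budgets. For continuous followers and a fixed number of budgets, adding polynomially many mixed-integer master problems improves neither the logarithmic order nor the factor $\rho$ in the worst case, unless the polynomial hierarchy collapses.

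We do not know the best dependence on $L$, or whether the factor $\gamma$ is necessary for integer followers. Theorem 4 uses uncertain demands, and its analogue for fixed demands remains open. Our constants are not optimized, and we have not tested the method computationally. Since the cuts (5) are valid for $\Psi$, they can also be added to an exact CCG master problem.
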